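# Resilient Control of DC Microgrids Under Polynomially Growing FDI Attacks: A Counterexample and Short Proofs of Two Corrected Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Rajabinezhad, Beg and Zuo state that an adaptive secondary controller of order $\gamma$ keeps the regulation error of a DC microgrid uniformly ultimately bounded (UUB) under every attack of size at most $\kappa t^\gamma$. This letter shows that the statement is false, so it cannot be proved at full strength. Two corrected statements are proved for the same error model, on any digraph with a leader-rooted spanning tree and with a positive initialization of the controller. First, the conclusion holds for all the original attacks and all positive tuning parameters if the order of the tuning law is raised by one. The proof takes a few lines. Second, the unmodified controller withstands attacks with a bounded $\gamma$th derivative if its local parameters satisfy $\alpha_i\upsilon_i<1$.

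**Index Terms.** Adaptive gains, DC microgrids, resilient control, ultimate boundedness.

## I. Introduction

Distributed secondary control lets the converters of a DC microgrid regulate voltage and share load using data from their neighbors. Its input channels are exposed to false data injection (FDI), and the injected signals need not stay bounded [2]. Wang *et al.* [1] observe that earlier defenses require a bounded first derivative of the attack. They propose a coupling gain generated by a chain of $\gamma$ integrators, and assert in [1, Theorem 1] that the error is UUB whenever $|\delta_i(t)|\le\kappa_it^\gamma$. Their argument uses an integral Lyapunov function, singular value estimates and LaSalle's principle. Later work [3] defines polynomially unbounded attacks by the condition $|\delta_i^{(\gamma)}|\le\kappa_i$ and analyzes a different, exponential gain. We know of no other proof of [1, Theorem 1], and of no earlier counterexample. All references to [1] concern its September 2023 text.

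The difficulty is that the gain of [1] grows only like $t^{\gamma-1}$ while the error is zero, so an attacker can wait and then strike. The contributions are: i) a smooth attack that refutes [1, Theorem 1] for every admissible graph, parameter choice and initial controller state; ii) a short proof of the claimed conclusion, with an explicit bound, for a positively initialized tuning law of order $\gamma+1$; and iii) a proof for the original protocol, positively initialized and with $\alpha_i\upsilon_i<1$, against a class containing the polynomially unbounded attacks of [3].

Both positive results rest on a weighted maximum norm, a standard Lyapunov function for positive systems (see [4, Proposition 3]). The counterexample prescribes a trajectory and solves for the disturbance, in the manner of the parameter drift examples of adaptive control [5]. Result iii) also borrows averaged finite differences from approximation theory and a Razumikhin-type argument from delay systems (cf. [4]). All the estimates needed are proved below.

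## II. Attack-Resilient Controller Design

There are $N$ converters and a leader. The weight $a_{ij}\ge0$ is positive when converter $i$ receives data from converter $j$, and the pinning gain $g_i\ge0$ is positive when it receives data from the leader. Let $H=\mathcal L+\mathcal G$ be the sum of the Laplacian and the pinning matrix, so that

$$(Hx)_i=\sum_j a_{ij}(x_i-x_j)+g_ix_i. \tag{1}$$

Fix an integer $\gamma\ge1$. The regulation error of converter $i$ is $\varepsilon_i=V_i+R_i^{\rm vir}I_i-\Theta_{\rm ref}$, where $V_i$, $I_i$ and $R_i^{\rm vir}$ are its voltage, current and virtual impedance, and $\Theta_{\rm ref}$ is a constant reference. All our results concern the closed-loop model of [1]:

$$\dot\varepsilon_i=k_i\zeta_i+\delta_i,\qquad \zeta=-H\varepsilon,\qquad k_i=\sum_{\mu=0}^{\gamma}\xi_i^{(\mu)}. \tag{2}$$

Here $k_i\zeta_i$ is the control input, and the attack $\delta_i$ is measurable and locally bounded.

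***Assumption 1:*** $|\delta_i(t)|\le\kappa_it^\gamma$ for all $t\ge0$, with constants $\kappa_i>0$.

For positive constants $\alpha_i,\upsilon_i,\rho_i$, the *tuning law of order $m$* is

$$\xi_i^{(m)}=\alpha_i(\zeta_i^2-\upsilon_iw_i),\qquad \hat\xi_i^{(m)}=\rho_iw_i,\qquad w_i=\xi_i^{(m-1)}-\hat\xi_i^{(m-1)}. \tag{3}$$

The protocol of [1] is the case $m=\gamma$. Its filter equation is printed with an index $\nu$, which its proof takes to be $\gamma$.

We call the initialization *positive* if, for every $i$,

$$\xi_i^{(\mu)}(0)>0\quad(0\le\mu<m),\qquad 0\le\hat\xi_i^{(m-1)}(0)\le\xi_i^{(m-1)}(0).$$

This is a local design choice and does not restrict $\varepsilon(0)$. The last inequality is also imposed in the proof in [1].

The closed loop is polynomial in its state, so it has a unique maximal absolutely continuous solution. Since (3) is linear with input $\zeta_i^2$, the solution exists for all $t\ge0$ whenever $\varepsilon$ stays bounded.

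Put $\lambda_i=\alpha_i\upsilon_i+\rho_i$ and $J_i(t)=\int_0^t\zeta_i^2\,ds$. Subtracting the two equations in (3) gives $\dot w_i=\alpha_i\zeta_i^2-\lambda_iw_i$. Therefore

$$w_i(t)=e^{-\lambda_it}w_i(0)+\alpha_i\int_0^te^{-\lambda_i(t-s)}\zeta_i(s)^2\,ds, \tag{4}$$

$$\xi_i^{(m-1)}=c_i+\frac{\alpha_i}{\lambda_i}(\rho_iJ_i+\upsilon_iw_i),\qquad c_i=\frac{\rho_i\xi_i^{(m-1)}(0)+\alpha_i\upsilon_i\hat\xi_i^{(m-1)}(0)}{\lambda_i}. \tag{5}$$

Formula (4) also appears in [1]. The two sides of (5) have the same derivative and the same initial value. A positive initialization gives $w_i\ge0$ and $c_i>0$.

***Assumption 2:*** Every converter is reachable from the leader by a directed path.

Under this assumption, $Hx\ge0$ implies $x\ge0$ entrywise. Indeed, suppose that $x$ has a negative minimum at $i$. All terms of (1) are then nonpositive, so they all vanish. Hence $g_i=0$, and every $j$ with $a_{ij}>0$ also attains the minimum. Following a path backward to a pinned converter gives a contradiction.

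Applying this implication to $\pm x$ shows that $H$ is invertible. It also gives $q=H^{-1}\mathbf 1_N\ge0$. No $q_i$ is zero, since otherwise (1) would give $(Hq)_i\le0$. We use the norm

$$\|x\|=\max_i|x_i|/q_i .$$

***Definition 1*** (as in [1])**:** A signal $x$ is UUB if there are $b,c>0$ such that each $a\in(0,c)$ admits a time $t_1$ for which $\|x(t_0)\|\le a$ implies $\|x(t)\|\le b$ for all $t\ge t_0+t_1$. The numbers $b,c,t_1$ must not depend on $t_0\ge0$.

The claim of [1, Theorem 1] is that Assumptions 1 and 2 make $\varepsilon$ UUB when $m=\gamma$. The case $\sigma=\gamma$ of the next result refutes it.

***Theorem 1 (Counterexample):*** Let $m=\gamma$ and let Assumption 2 hold. Fix any positive $\alpha_i,\upsilon_i,\rho_i,\kappa_i$, any initial controller state, and any real $\sigma>\gamma-1$. There is a smooth attack with $|\delta_i(t)|\le\kappa_it^\sigma$ for which the solution with $\varepsilon(0)=0$ satisfies $\limsup_{t\to\infty}\varepsilon_i(t)=\infty$ for every $i$.

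***Proof:*** Take a smooth function $\phi:\mathbb R\to[0,1]$ supported in $[0,1]$ with $\phi(1/2)=1$. For an integer $n_0\ge1$, let

$$f(t)=\sum_{n\ge n_0}n\,\phi(t-2^n).$$

Solve the linear system (3) with $\zeta_i=-f$, let $k_i$ be the resulting gain, and define

$$\delta_i=q_i\dot f+k_if.$$

Since $Hq=\mathbf 1_N$, the function $\varepsilon=fq$ and these gains solve (2) and (3). This solution has $\varepsilon(0)=0$ and $\varepsilon_i(2^n+\tfrac12)=nq_i$ for all $n\ge n_0$.

It remains to bound the attack. Let $t\ge2$ and $\Lambda=\log_2t$, and let $C$ denote constants independent of $t$ and $n_0$. Only pulses with $n\le\Lambda$ meet $[0,t]$. On that interval, therefore,

$$0\le f\le\Lambda,\qquad|\dot f|\le C\Lambda,\qquad J_i\le\Lambda^3.$$

By (3)–(5), the quantities $|w_i|$, $|\xi_i^{(\gamma-1)}|$ and $|\xi_i^{(\gamma)}|$ are at most $C\Lambda^3$ there. The other terms of $k_i$ come from at most $\gamma-1$ integrations of $\xi_i^{(\gamma-1)}$. Thus

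$$|k_i(t)|\le Ct^{\gamma-1}\Lambda^3,\qquad|\delta_i(t)|\le Ct^{\gamma-1}\Lambda^4. \tag{6}$$

Choose $n_0$ so large that the last bound is at most $\kappa_it^\sigma$ for all $i$ and all $t\ge2^{n_0}$. For $t\le2^{n_0}$ the attack is zero. ∎

The argument of [1] fails where it infers, from a lower bound on $|\zeta_i(t)|$, that the gain has reached the size $\kappa_it^\gamma$. That inference integrates the lower bound over the past, whereas the Lyapunov argument supplies it only at the present instant. In the example, $|\zeta_i|$ takes arbitrarily large values, yet $k_i=o(t^\gamma)$ by (6).

Both corrections follow from one estimate. Write $y_+=\max\{y,0\}$.

***Lemma 1:*** Let Assumption 2 hold. Suppose that, along a solution of (2), $k_i\ge k_0>0$ and $|\delta_i|\le bk_i$ on $[t_0,t]$ for all $i$. Then, with $r=k_0/\max_iq_i$,

$$\|\varepsilon(t)\|\le b+e^{-r(t-t_0)}\big(\|\varepsilon(t_0)\|-b\big)_+. \tag{7}$$

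***Proof:*** The function $E=\|\varepsilon\|$ is absolutely continuous. Consider an interior time at which $E$ and $\varepsilon$ are differentiable and $E>b$. Choose $i$ and $s=\pm1$ with $s\varepsilon_i=q_iE$ at that time.

The vector $x=Eq-s\varepsilon$ is always nonnegative, and $x_i=0$ at the chosen time. Hence $\dot x_i=0$, and (1) gives $E+s\zeta_i=(Hx)_i\le0$. It follows that

$$q_i\dot E=k_is\zeta_i+s\delta_i\le-k_i(E-b).$$

So $\dot E\le-r(E-b)$ almost everywhere on $\{E>b\}$, which gives (7). ∎

The first correction keeps the control law (2), both assumptions and the full range of tuning parameters.

***Theorem 2 (Tuning law of order $\gamma+1$):*** Let Assumptions 1 and 2 hold, let $m=\gamma+1$, and let the initialization be positive. For every $\varepsilon(0)$, the solution exists for all time and satisfies (7) for all $t\ge t_0\ge0$, with

$$b=\gamma!\,\max_i\frac{\kappa_i}{c_i},\qquad r=\frac{\min_ic_i}{\max_iq_i}.$$

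In particular, $\varepsilon$ is UUB.

***Proof:*** By (5), $\xi_i^{(\gamma)}\ge c_i$. Integration shows that all lower derivatives are positive and that $\xi_i\ge c_it^\gamma/\gamma!$. Hence

$$k_i\ge c_i\left(1+t^\gamma/\gamma!\right),$$

so $k_i\ge c_i$ and $|\delta_i|\le bk_i$. Lemma 1 gives (7), and with it global existence. Definition 1 holds for every $a>0$, with ultimate bound $2b$ and $t_1=r^{-1}\ln(1+a/b)$. ∎

The price of this correction is that the gain grows at least like $t^\gamma$ even without an attack. The second correction keeps the protocol of [1] and limits how abruptly the attack can change.

***Assumption 3:*** $\delta_i=p_i+\eta_i$, where $p_i\in C^\gamma[0,\infty)$ and

$$|p_i^{(\gamma)}(t)|\le\kappa_i,\qquad|\eta_i(t)|\le\kappa_i(1+t)^{\gamma-1}.$$

The case $\eta_i=0$ is the class of [3, Definition 1], which contains all polynomials of degree at most $\gamma$. The term $\eta_i$ may be discontinuous.

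***Theorem 3 (Original protocol):*** Let Assumptions 2 and 3 hold, let $m=\gamma$, let the initialization be positive, and suppose that $\alpha_i\upsilon_i<1$ for all $i$. Then every solution exists for all time. Moreover, there is a constant $b$ such that each $a>0$ admits a time $T(a)$ with

$$\|\varepsilon(0)\|\le a\quad\Longrightarrow\quad\|\varepsilon(t)\|\le b\ \text{ for all }t\ge T(a).$$

Thus each error signal is UUB, with $t_1$ determined by a bound on $\|\varepsilon(0)\|$.

***Proof:*** Constants $C$ may depend on $\gamma$, the graph, the tuning parameters, the initial controller state, the $\kappa_i$ and the values $p_i^{(\mu)}(0)$. They do not depend on $t$, on $\varepsilon(0)$ or on the number $\theta$ below. We write $X\asymp Y$ for $Y/C\le X\le CY$. In Steps 1 and 2 we fix a converter and mostly omit its index.

*Step 1: Size of the gain.* Define the nondecreasing function

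$$h(t)=(1+t)^{\gamma-1}+\int_0^t(1+t-s)^{\gamma-1}\zeta(s)^2\,ds\ \ge1.$$

By (4), $0\le w\le w(0)+\alpha J$, so (5) gives $\xi^{(\gamma-1)}\asymp1+J$. Repeated integration from positive initial values yields

$$\xi^{(\gamma-1-j)}(t)\asymp(1+t)^j+\int_0^t(t-s)^j\zeta(s)^2\,ds,\qquad0\le j<\gamma.$$

Summing over $j$ shows that $S=\sum_{\mu<\gamma}\xi^{(\mu)}\asymp h$.

The function $\hat\xi^{(\gamma-1)}$ starts nonnegative and has derivative $\rho w\ge0$. Hence $w\le\xi^{(\gamma-1)}\le S$. Since $k=S-\alpha\upsilon w+\alpha\zeta^2$ and $\alpha\upsilon<1$, we obtain

$$h/C\le k\le C(h+\zeta^2). \tag{8}$$

*Step 2: Size of the attack.* Fix $t$ and $\theta\ge1$, and put

$$\ell=\theta\,h(t)^{1/\gamma}\ge\theta,\qquad M(t)=\max_{t/2\le s\le t}\|\varepsilon(s)\|.$$

We claim that

$$|\delta(t)|\le C\big(\ell^\gamma+M(t)/\theta\big). \tag{9}$$

Assumption 3 implies $|\delta(t)|\le C(1+t)^\gamma$, which proves (9) when $t\le4\gamma\ell$.

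Otherwise, the windows $W_j=[t-2j\ell,\,t-j\ell]$, $1\le j\le\gamma$, lie in $[t/2,\,t-\ell]$. The definition of $h$ and the Cauchy–Schwarz inequality give

$$\int_{W_j}\zeta^2\le\frac{h(t)}{\ell^{\gamma-1}}\le\frac\ell\theta,\qquad\int_{W_j}|\zeta|\le\sqrt\gamma\,\ell.$$

On $W_j$, both $|\varepsilon_i|$ and $|\zeta|$ are at most $CM(t)$. By (8), $k|\zeta|\le C\big(h(t)|\zeta|+M(t)\zeta^2\big)$ there. Integrating $\delta=\dot\varepsilon_i-k\zeta$ therefore gives

$$\frac1\ell\left|\int_{W_j}\delta\right|\le C\left(\frac{M(t)}\ell+h(t)+\frac{M(t)}\theta\right)\le C\left(\ell^\gamma+\frac{M(t)}\theta\right). \tag{10}$$

Now let $\tau\in[\ell,2\ell]$. The $\gamma$th backward difference of $p$ at $t$ with step $\tau$ is the integral of $p^{(\gamma)}(t-s_1-\dots-s_\gamma)$ over $[0,\tau]^\gamma$. Its modulus is thus at most $\kappa(2\ell)^\gamma$. Also $|\eta|\le\kappa h(t)\le\kappa\ell^\gamma$ on $[0,t]$. Hence

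$$\Big|\delta(t)+\sum_{j=1}^\gamma(-1)^j\binom\gamma j\delta(t-j\tau)\Big|\le C\ell^\gamma.$$

Average over $\tau\in[\ell,2\ell]$. The mean of $\delta(t-j\tau)$ is $(j\ell)^{-1}\int_{W_j}\delta$, so (10) proves (9).

*Step 3: Size of the error.* By (8), (9) and $h\ge1$, there is $C_1\ge1$ such that $|\delta_i(t)|/k_i(t)\le C_1\big(\theta^\gamma+M(t)/\theta\big)$ for all $i$. With $\theta=2C_1$ and $B=C_1\theta^\gamma$, this reads

$$|\delta_i(t)|\le\big(B+\tfrac12M(t)\big)k_i(t). \tag{11}$$

By (8), Lemma 1 applies with a rate $r>0$ independent of $\varepsilon(0)$.

Let $\|\varepsilon(0)\|\le a$, and let $\bar M$ be the maximum of $\|\varepsilon\|$ over an interval of existence $[0,T]$. Lemma 1 and (11) give $\bar M\le\max\{a,\,B+\bar M/2\}$. Hence $\bar M\le\max\{a,2B\}$, and the solution is global.

Finally, suppose that $\|\varepsilon\|\le A$ on $[T,\infty)$ for some $A\ge4B$. Then (11) gives $|\delta_i|\le\frac34Ak_i$ on $[2T,\infty)$. By Lemma 1,

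$$\|\varepsilon(t)\|\le\tfrac78A\qquad\text{for }t\ge2T+r^{-1}\ln2.$$

Start from $T=0$ and $A=\max\{a,4B\}$. Finitely many repetitions give $\|\varepsilon\|\le4B$ after a time that depends only on $a$, $B$ and $r$. ∎

## III. Validation and Results

We compare the theorems analytically with the four-converter study in [1]. No new simulation is reported. That study corresponds to $m=\gamma=2$, with $\alpha_i=1.5$, $\xi_i(0)=1$ and $\dot\xi_i(0)=70$. From $t=5$ onward it injects $\beta_it^2+5$, where $\beta=(0.8,0.7,0.8,0.5)$.

This attack satisfies Assumption 3: take $p_i=\beta_it^2+5$, and let $\eta_i$ equal $-p_i$ before $t=5$ and zero afterward. The values of $\upsilon_i$, $\rho_i$ and $\hat\xi_i^{(1)}(0)$ are not reported in [1]. Theorem 3 gives an ultimate bound for the model (2) whenever $\upsilon_i<2/3$ and $0\le\hat\xi_i^{(1)}(0)\le70$, which is consistent with the reported behavior.

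By Theorem 1, the same controller nevertheless has unbounded error under a smooth attack with $|\delta_i(t)|\le t^{1.1}$. More generally, consider the original protocol with a positive initialization and $\alpha_i\upsilon_i<1$, and let $\sigma\ge0$. Theorem 1, together with Theorem 3 for $p_i=0$, shows that it withstands every attack with $|\delta_i(t)|\le\kappa_it^\sigma$ if and only if $\sigma\le\gamma-1$.

## IV. Conclusion

The main theorem of [1] is false as stated, because rare pulses can outgrow its adaptive gain. With a positive initialization and one more integrator in the tuning law, its conclusion holds for the entire stated attack class and follows from a single maximum-norm estimate. The same estimate shows that the original protocol, positively initialized and with $\alpha_i\upsilon_i<1$, withstands attacks with a bounded $\gamma$th derivative. Whether the condition $\alpha_i\upsilon_i<1$ can be removed from that result is not settled here.
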